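\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Uniqueness and phase transition of the optimal drift for reflecting diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the drifts, bounded by $\kappa>0$, which maximize or minimize the density of a reflecting diffusion at a point $y$. Qian and Xu expressed the extreme values through an HJB equation, and saw a phase transition in simulations on the half-line. For smooth bounded domains and half-spaces in any dimension, we extend their bounds to adapted drifts, with an exact remainder, and show that the optimal drift is unique. On the half-line with $y>0$ we prove the phase transition. The optimal drift switches along a single $C^{1}$ curve, which moves monotonically from $y$ to the barrier as the remaining time grows, and reaches it at a finite time $\tau$ with a square-root law. For the maximum, $\tau=\frac{4}{3\pi^{2}}\kappa y^{3}+\frac{3}{\pi^{2}}y^{2}\log(1+\kappa y)+O(y^{2})$, uniformly in $\kappa$ and $y$. For the minimum, $\kappa\tau/y$ tends to an explicit constant $4.236\ldots$ as $\kappa y\to\infty$. We obtain the corresponding asymptotics for the whole curve.
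\end{abstract}

\noindent\textbf{Keywords:} Reflecting diffusion, optimal transition density, HJB equation, free boundary, modular Burgers equation.

\medskip
\noindent\textbf{MSC(2020):} Primary: 60H10, 93E20; Secondary: 35K58, 35R35.

\section{Introduction}

Among all drifts bounded by $\kappa$, the one which makes a Brownian particle in $\mathbb{R}^{n}$ most likely to be found at $y$ at time $T$ points towards $y$ with full strength, and the one which makes this least likely points away from $y$. We refer to \cite{KS84,QZ02,QRZ03} for this result and the explicit density bounds it yields, and to \cite{BK16} for drifts depending on the past. With a reflecting barrier the answer is less evident, because the barrier can be used to hold the particle near the target or away from it.

Let $G\subseteq\mathbb{R}^{n}$ be a connected open set with smooth boundary and outer normal $\nu$. Consider
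\begin{equation}
dX_{t}=b_{t}\,dt+dB_{t}-\nu(X_{t})\,dL_{t},\qquad X_{0}=x,\quad X_{t}\in\bar{G},\label{eq:sde}
\end{equation}
where $B$ is a Brownian motion on some filtered probability space and $L$ is the boundary local time. We call $b$ \emph{admissible} if it is progressively measurable and $|b_{t}|\leq\kappa$. Write $g_{t}(x)=(2\pi t)^{-n/2}e^{-|x|^{2}/2t}$, and let $p_{t}$ be the Neumann heat kernel of $\frac{1}{2}\Delta$ in $G$. We assume that for each $T$ there are $C,\alpha>0$ with
\begin{equation}
p_{t}(x,z)+\sqrt{t}\,|\nabla_{x}p_{t}(x,z)|\leq Cg_{\alpha t}(x-z)\quad\textrm{for }0<t\leq T,\ x,z\in\bar{G}.\label{eq:H}
\end{equation}
This is classical for smooth bounded domains, and follows by reflection for half-spaces. For $\beta\in\mathbb{R}$ and $y\in\bar{G}$, let $w^{\beta}$ be the solution (see Lemma \ref{lem:w}) of the HJB equation
\begin{equation}
\frac{\partial w}{\partial t}=\frac{1}{2}\Delta w+\beta|\nabla w|,\qquad\frac{\partial w}{\partial\nu}\Big|_{\partial G}=0,\qquad w(0,\cdot)=\delta_{y}.\label{eq:HJB}
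\end{equation}

The main theorem of Qian and Xu \cite[Theorem 1]{QX} says that, for feedback drifts $b_{t}=b(t,X_{t})$, the density of $X_{T}$ at $y$ lies between $w^{-\kappa}(T,x)$ and $w^{\kappa}(T,x)$, and that these values are attained by
\[
b^{\beta}(t,x)=\beta\frac{\nabla w^{\beta}(T-t,x)}{|\nabla w^{\beta}(T-t,x)|},\qquad\beta=\pm\kappa.
\]
(We put $b^{\beta}=0$ where the gradient vanishes.) It does not say whether other drifts are optimal, or what $b^{\beta}$ looks like. For $G=(0,\infty)$, they found $b^{\beta}$ when $y=0$. When $y>0$, their simulations with $\beta=1$ showed one switching point which disappears after a finite time \cite[Section 4]{QX}.

Our first result turns their inequalities into an identity, valid for all admissible drifts, and settles the case of equality.

\begin{thm}\label{thm:1}
Assume \eqref{eq:H}. Let $\kappa,T>0$, $x,y\in\bar{G}$ and $\beta=\pm\kappa$. For each $t>0$ we have $\nabla w^{\beta}(t,\cdot)\neq0$ almost everywhere in $G$. For every admissible $b$, the variable $X_{T}$ has a density $q_{b}(T,x,\cdot)$ which is continuous on $\bar{G}$, and
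\begin{equation}
q_{b}(T,x,y)=w^{\beta}(T,x)+\mathbb{E}\int_{0}^{T}\big(b_{t}\cdot\nabla w^{\beta}-\beta|\nabla w^{\beta}|\big)(T-t,X_{t})\,dt.\label{eq:defect}
\end{equation}
In particular $w^{-\kappa}(T,x)\leq q_{b}(T,x,y)\leq w^{\kappa}(T,x)$. Moreover, $q_{b}(T,x,y)=w^{\beta}(T,x)$ if and only if $b_{t}=b^{\beta}(t,X_{t})$ for $dt\otimes\mathbb{P}$-almost every $(t,\omega)$ with $t<T$.
\end{thm}

Next we identify this drift on the half-line and prove the phase transition, for both optimization problems.

\begin{thm}\label{thm:2}
Let $G=(0,\infty)$, $y>0$ and $\beta\in\mathbb{R}$. There are a time $\tau_{\beta}\in(0,\infty)$ and a strictly decreasing $C^{1}$ function $s_{\beta}$ from $(0,\tau_{\beta})$ onto $(0,y)$ such that, with $s_{\beta}=0$ on $[\tau_{\beta},\infty)$,
\begin{equation}
\sgn\partial_{x}w^{\beta}(t,x)=\sgn(s_{\beta}(t)-x)\quad\textrm{for all }t,x>0.\label{eq:sign}
\end{equation}
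Thus $b^{\beta}(t,x)=\beta\sgn(s_{\beta}(T-t)-x)$. We have $\tau_{-\kappa}\leq y^{2}\leq\tau_{\kappa}$ for $\kappa\geq0$, and
\begin{equation}
s_{\beta}(t)\sim\sqrt{3(\tau_{\beta}-t)}\quad\textrm{as }t\uparrow\tau_{\beta}.\label{eq:sqrt}
\end{equation}
\end{thm}

So the optimal drift is the constant $-\beta$ as long as the remaining time exceeds $\tau_{\beta}$. Afterwards a switching point leaves the barrier and travels to the target. The law of $X_{t}$ is equivalent to Lebesgue measure, so Theorems \ref{thm:1} and \ref{thm:2} show that for $\kappa,y>0$ no time-homogeneous feedback is optimal on the half-line, whatever the horizon. For the reflecting bang-bang process this was observed numerically in \cite[Section 3.2]{QX}.

The third theorem locates the curve. Let $\theta_{\beta}$ be the inverse function of $s_{\beta}$ on $(0,y)$, and put $\theta_{\beta}(0)=\tau_{\beta}$.

\begin{thm}\label{thm:3}
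Let $G=(0,\infty)$ and $\kappa,y>0$.

\emph{(i)} There is an absolute constant $C$ such that, for $0\leq x<y$,
\[
\Big|\theta_{\kappa}(x)-\frac{4\kappa}{3\pi^{2}}(y^{3}-x^{3})-\frac{3y^{2}}{\pi^{2}}\log\big(1+\kappa(y-x)\big)\Big|\leq Cy^{2}.
\]

\emph{(ii)} Fix $\xi\in[0,1)$ and let $r>0$ solve $8re^{r}=1-\xi$. Then
\[
\frac{\kappa}{y}\,\theta_{-\kappa}(\xi y)\longrightarrow\frac{8e^{r}}{2+r}\quad\textrm{as }\kappa y\to\infty.
\]
In particular, taking $\xi=0$, we have $\kappa\tau_{-\kappa}/y\to4.236\ldots$
\end{thm}

We do not describe the geometry of $b^{\beta}$ in other domains.

In dimension one, $v=\partial_{x}w^{\beta}$ solves the modular Burgers equation $v_{t}=\frac{1}{2}v_{xx}+\beta|v|_{x}$. Pelinovsky and de Rijk \cite{PR} proved that three zeros merge in finite time for a class of odd shock-like solutions of this equation, and found the exponent $1/2$ numerically. Their proof uses the nonzero limit of the solution at infinity, whereas our $v$ decays. Lin, Pelinovsky and de Rijk \cite{LPR} proved scaling laws for merging zeros when the flux is smooth, and conjectured that they persist for fluxes such as $|v|$. Formula \eqref{eq:sqrt} confirms the square-root law for the solutions considered here.

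Section \ref{sec:general} proves Theorem \ref{thm:1}, by combining a perturbation formula of the kind used in \cite{QRZ03,QX} with unique continuation. In Section \ref{sec:half} we construct the free boundary, reduce the HJB equation to two heat equations coupled through their boundary fluxes, and prove Theorem \ref{thm:2}. In Section \ref{sec:time} we estimate these fluxes along explicit barriers and prove Theorem \ref{thm:3}.

\section{Optimal bounds and uniqueness of the optimal drift}\label{sec:general}

Let $P_{t}$ be the semigroup with kernel $p_{t}$. We call solutions of $f_{t}=\frac{1}{2}\Delta f$ \emph{caloric}. For equations
\begin{equation}
f_{t}=\tfrac{1}{2}\Delta f+A(t,x)\cdot\nabla f,\qquad A\textrm{ bounded and measurable},\label{eq:lin}
\end{equation}
we freely use the maximum principles, Hopf's lemma and the interior estimates of \cite{LSU}. We also need the following result of Escauriaza, Fern\'andez and Vessella \cite[Theorems 2 and 3]{EFV}, stated in the forward time direction.

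\medskip
\noindent\textbf{(UC)} \emph{Let $f\in W_{2,\mathrm{loc}}^{1,2}$ solve \eqref{eq:lin} in $(0,\infty)\times O$, where $O$ is open and connected, and suppose $f(t_{0},\cdot)\not\equiv0$. Then $|f(t_{0},\cdot)|$ is locally a Muckenhoupt weight, and so its zero set is Lebesgue null. Further, if $x_{0}\in O$ and $Q_{r}=(t_{0}-r^{2},t_{0}]\times\{|x-x_{0}|<r\}$, then $\int_{Q_{2r}}f^{2}\leq C\int_{Q_{r}}f^{2}$ for all small $r$, with $C$ independent of $r$.}

\begin{lem}\label{lem:w}
There is a unique solution $w=w^{\beta}$ of
\begin{equation}
w(t,\cdot)=p_{t}(\cdot,y)+\beta\int_{0}^{t}P_{t-r}|\nabla w(r,\cdot)|\,dr\label{eq:mild}
\end{equation}
such that, for every $T$,
\begin{equation}
|w(t,x)|+\sqrt{t}\,|\nabla w(t,x)|\leq Cg_{\alpha t}(x-y)\quad\textrm{for }0<t\leq T.\label{eq:gauss}
\end{equation}
Here $C$ depends only on $G,T,|\beta|$. The function $w$ is a classical solution in $(0,\infty)\times G$, and each $\partial_{i}w$ lies in $W_{p,\mathrm{loc}}^{1,2}$ for all $p<\infty$ and solves \eqref{eq:lin} with $|A|\leq|\beta|$.
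\end{lem}

\begin{proof}
The gradient of \eqref{eq:mild} is a fixed point equation for $F=\nabla w$. Use the norm $\sup e^{-\mu t}\sqrt{t}\,|F(t,x)|/g_{\alpha t}(x-y)$. By \eqref{eq:H} the Lipschitz constant of the map is at most
\[
C|\beta|\sup_{t\leq T}\sqrt{t}\int_{0}^{t}\frac{e^{-\mu(t-r)}}{\sqrt{r(t-r)}}\,dr=O(\mu^{-1/2}).
\]
Taking $\mu$ large gives existence, uniqueness and \eqref{eq:gauss}. By the interior $L^{p}$ estimates $\nabla w$ is H\"older continuous, so $w$ is classical by Schauder's estimates. Then $|\nabla w|$ is locally Lipschitz in $x$, and we may differentiate the equation. This gives \eqref{eq:lin} for $\partial_{i}w$, with $A=\beta\nabla w/|\nabla w|$ where $\nabla w\neq0$ and $A=0$ elsewhere.
\end{proof}

\begin{lem}\label{lem:q}
Let $b$ be admissible and $0<t\leq T$. Then $X_{t}$ has a density $q_{b}(t,x,z)\leq Cg_{\alpha t}(x-z)$ which is continuous in $z\in\bar{G}$, and
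\begin{equation}
q_{b}(t,x,z)=p_{t}(x,z)+\int_{0}^{t}\mathbb{E}\big[b_{r}\cdot\nabla_{x}p_{t-r}(X_{r},z)\big]\,dr.\label{eq:duh}
\end{equation}
\end{lem}

\begin{proof}
By Girsanov's theorem the law of $X$ on $[0,T]$ is equivalent to that of reflecting Brownian motion. So $X_{t}$ has a density $q(t)$, positive almost everywhere in $G$. Apply It\^o's formula to $P_{t-r}f(X_{r})$ with $f\in C_{c}^{\infty}(G)$. The local time term vanishes, and we obtain \eqref{eq:duh} for almost every $z$. Hence
\[
q(t)\leq Cg_{\alpha t}(x-\cdot)+C\int_{0}^{t}(t-r)^{-1/2}\,g_{\alpha(t-r)}*q(r)\,dr.
\]
Iterate this inequality. The $k$-th term is at most $C^{k+1}g_{\alpha t}(x-\cdot)/\Gamma(1+k/2)$, and the $k$-th remainder has $L^{1}$ norm at most $C^{k}/\Gamma(1+k/2)$. This proves the Gaussian bound. The integrand in \eqref{eq:duh} is therefore bounded by $C(t-r)^{-1/2}g_{\alpha t}(x-z)$. It is continuous in $z$, so the right side of \eqref{eq:duh} is a continuous version of $q(t)$.
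\end{proof}

\begin{lem}\label{lem:null}
For every $t_{0}>0$ the set $\{x\in G:\nabla w(t_{0},x)=0\}$ is Lebesgue null.
\end{lem}

\begin{proof}
Otherwise (UC), applied to each $\partial_{i}w$, shows that $w(t_{0},\cdot)$ is a constant $c$. If $G$ is unbounded then $c=0$ by \eqref{eq:gauss}. In either case $f=w-c$ takes values in $L^{2}(G)$. It satisfies $f_{t}+\mathcal{A}f=\beta|\nabla f|$, where $\mathcal{A}=-\frac{1}{2}\Delta$ with the Neumann condition. The right side is locally bounded in $L^{2}(G)$ for $t>0$, so $f_{t}$ and $\mathcal{A}f$ belong to $L_{\mathrm{loc}}^{2}((0,\infty);L^{2}(G))$.

We use the backward uniqueness argument of \cite{BT}. While $f\neq0$, the quotient $N=(\mathcal{A}f,f)/\|f\|^{2}$ satisfies
\[
N'=\frac{-2\|\mathcal{A}f-Nf\|^{2}+2(\mathcal{A}f-Nf,\beta|\nabla f|)}{\|f\|^{2}}\leq\beta^{2}N,\qquad(\log\|f\|)'\geq-N-|\beta|\sqrt{2N}.
\]
Thus $\|f\|$ cannot reach zero in finite time. But $f(t)\neq0$ for small $t$, since $w(t)\to\delta_{y}$, while $f(t_{0})=0$.
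\end{proof}

\subsection*{Proof of Theorem \ref{thm:1}}

Put $f_{r}=|\nabla w(T-r,\cdot)|$, so that $w(T-t,\cdot)=p_{T-t}(\cdot,y)+\beta\int_{t}^{T}P_{r-t}f_{r}\,dr$. By \eqref{eq:duh},
\[
\mathbb{E}f_{r}(X_{r})=P_{r}f_{r}(x)+\int_{0}^{r}\mathbb{E}\big[b_{t}\cdot\nabla P_{r-t}f_{r}(X_{t})\big]\,dt.
\]
Multiply by $\beta$, integrate over $r\in(0,T)$, and add \eqref{eq:duh} at $(T,y)$. Fubini's theorem applies, because $\mathbb{E}|\nabla P_{r-t}f_{r}(X_{t})|\leq C(r-t)^{-1/2}(T-r)^{-1/2}$ by the Gaussian bounds. The result is
\[
q_{b}(T,x,y)+\beta\int_{0}^{T}\mathbb{E}f_{r}(X_{r})\,dr=w(T,x)+\int_{0}^{T}\mathbb{E}\big[b_{t}\cdot\nabla w(T-t,X_{t})\big]\,dt,
\]
which is \eqref{eq:defect}. The integrand in \eqref{eq:defect} is nonpositive for $\beta=\kappa$ and nonnegative for $\beta=-\kappa$. Where $\nabla w\neq0$, it vanishes exactly when $b_{t}=b^{\beta}(t,X_{t})$. By Lemmas \ref{lem:q} and \ref{lem:null}, $\nabla w(T-t,X_{t})\neq0$ almost surely for each $t\in(0,T)$. This proves the theorem. The bounds are attained, since Girsanov's theorem provides a solution of \eqref{eq:sde} with the feedback $b^{\beta}$. \qed

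\section{The HJB equation on the half-line}\label{sec:half}

From now on $G=(0,\infty)$. The function $y\,w(y^{2}t,yx)$ solves \eqref{eq:HJB} with parameters $(\beta y,1)$ in place of $(\beta,y)$. It is therefore enough to prove Theorems \ref{thm:2} and \ref{thm:3} for $y=1$, which we assume. We usually drop $\beta$ from the notation.

Extend $w$ evenly to $\mathbb{R}$. It then satisfies \eqref{eq:mild} on $\mathbb{R}$ with initial value $\delta_{1}+\delta_{-1}$, so the regularity in Lemma \ref{lem:w} holds across $x=0$. The odd function $v=w_{x}$ solves
\begin{equation}
v_{t}=\tfrac{1}{2}v_{xx}+\beta|v|_{x}.\label{eq:v}
\end{equation}
In fact $v$ is $C^{1}$ in $(t,x)$. Indeed, the difference quotients of $w$ in time are locally bounded and solve equations \eqref{eq:lin} with $|A|\leq|\beta|$, so their space derivatives are locally bounded in a H\"older norm. By the same estimates $v$, $v_{x}$ and $v_{t}$ have Gaussian decay in $x$, locally uniformly in $t>0$.

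\subsection{Comparison with the bang-bang process}

Let $h(t,x)=\frac{x}{t}g_{t}(x)$. Without the barrier, the solution with initial value $\delta_{1}$ is the density at $1$ of the bang-bang process \cite{KS84,QZ02}, namely
\[
W(t,x)=-\int_{x}^{\infty}V(t,z)\,dz,\qquad V(t,x)=h(t,1-x)\,e^{\beta|x-1|-\beta^{2}t/2}.
\]

\begin{lem}\label{lem:V}
For $t>0$ and $x\geq0$ we have $v\leq V$ and $w\geq W>0$. Moreover $\int_{0}^{\infty}(V-v)\,dx\leq w(t,0)$.
\end{lem}

\begin{proof}
Let $\check{V}(t,x)=-V(t,-x)$ and $\varepsilon(t)=\|(v-V-\check{V})(t)\|_{L^{1}(\mathbb{R})}$. Duhamel's formula for $w$, $W$ and the mirror image of $W$ gives
\[
\varepsilon(t)\leq C\int_{0}^{t}(t-r)^{-1/2}\Big(\varepsilon(r)+2\big\|\min(|V|,|\check{V}|)(r)\big\|_{L^{1}}\Big)dr.
\]
The last norm is bounded near $r=0$, and $\varepsilon(r)=O(r^{-1/2})$. Using the inequality twice yields $\varepsilon(t)=O(\sqrt{t})$. Hence $\|(v-V)(t)\|_{L^{1}(0,\infty)}\to0$ as $t\downarrow0$.

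Both $v$ and $V$ solve \eqref{eq:v}, so by Kato's inequality $f=(v-V)^{+}$ satisfies
\[
f_{t}\leq\tfrac{1}{2}f_{xx}+\beta\big(1_{\{v>V\}}(|v|-|V|)\big)_{x}
\]
in the sense of distributions. Since $v(t,0)=0<V(t,0)$, $f$ vanishes near $x=0$. So $\int_{0}^{\infty}f\,dx$ is nonincreasing, and hence zero. The other assertions follow by integration in $x$.
\end{proof}

\subsection{The free boundary}

The next proof counts the sign changes of a solution minus its reflection, a device taken from \cite{Matano,CM}.

\begin{lem}\label{lem:curve}
There are $\tau\in(0,\infty]$ and a strictly decreasing $C^{1}$ function $s:(0,\tau)\to(0,1)$ with $s(0+)=1$ such that \eqref{eq:sign} holds, with $s=0$ on $[\tau,\infty)$. We have $v_{x}(t,s(t))<0$ for $t<\tau$. If $\tau<\infty$, then $s(\tau-)=0$.
\end{lem}

\begin{proof}
For $a>0$ and $x\geq0$ let $D_{a}(t,x)=w(t,x+a)-w(t,x-a)$. This function solves an equation \eqref{eq:lin} and decays at infinity. As $w$ is even,
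\[
D_{a}(t,0)=0,\qquad\partial_{x}D_{a}(t,0)=2v(t,a).
\]
Also $D_{a}(t,\cdot)\not\equiv0$, since $w$ is positive and decays. We claim that for $a<1$
\begin{equation}
\textrm{there are no }t_{1}>0\textrm{ and }0<x_{1}<x_{2}\textrm{ with }D_{a}(t_{1},x_{1})<0<D_{a}(t_{1},x_{2}).\label{eq:S}
\end{equation}
Suppose there are, and take $\epsilon>0$ smaller than both absolute values. By \eqref{eq:gauss}, for small $t_{0}$ the set $\{D_{a}(t_{0},\cdot)>\epsilon\}$ lies near $1-a$ and the set $\{D_{a}(t_{0},\cdot)<-\epsilon\}$ lies near $1+a$. In $[t_{0},t_{1}]\times[0,\infty)$, consider the component of $\{D_{a}>\epsilon\}$ containing $(t_{1},x_{2})$ and the component of $\{D_{a}<-\epsilon\}$ containing $(t_{1},x_{1})$. By the maximum principle both meet $\{t=t_{0}\}$. We obtain two disjoint paths across the strip whose ends are in opposite orders. This is impossible, and \eqref{eq:S} follows.

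Define $\theta(a)=\inf\{t>0:D_{a}(t,\cdot)\leq0\}\in[0,\infty]$. If $a<1$, then $\theta(a)>0$, because $D_{a}(t,\cdot)\to\delta_{1-a}-\delta_{1+a}$ as $t\downarrow0$. If $a>1$, the positive part of $D_{a}(t,\cdot)$ tends to zero uniformly, so $D_{a}\leq0$ at all times. By continuity the same holds for $a=1$. Thus $\theta=0$ on $[1,\infty)$.

For $t>\theta(a)$, the strong maximum principle and Hopf's lemma give $v(t,a)<0$. For $t<\theta(a)$, there is $x_{2}$ with $D_{a}(r,x_{2})>0$ for all $r$ near $t$. By \eqref{eq:S}, $D_{a}(r,\cdot)\geq0$ on $[0,x_{2}]$ for these $r$, and Hopf's lemma gives $v(t,a)>0$. Since $v$ is continuous, we conclude that
\[
\sgn v(t,a)=\sgn(\theta(a)-t)
\]
and that $\theta:(0,\infty)\to[0,\infty]$ is continuous.

As $a\downarrow0$ we have $D_{a}/2a\to v$, so $v$ also has property \eqref{eq:S}. Hence $\theta$ is nonincreasing. It cannot equal a constant $t_{0}\in(0,\infty)$ on an interval. Otherwise $v$ would be positive on that interval before $t_{0}$ and zero at $t_{0}$, against the strong maximum principle.

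Put $\tau=\theta(0+)$, and for $0<t<\tau$ let $s(t)$ be the unique solution of $\theta(s)=t$. Hopf's lemma in the rectangle $(t/2,t]\times(0,s(t))$, where $v>0$, gives $v_{x}(t,s(t))<0$. So $s$ is $C^{1}$ by the implicit function theorem. The remaining assertions follow from the properties of $\theta$.
\end{proof}

\subsection{Reduction to two heat equations}

For $x\geq0$ put
\[
\Phi=e^{\beta(x-1)+\beta^{2}t/2}\,v^{+},\qquad\Psi=e^{-\beta(x-1)+\beta^{2}t/2}\,v^{-},\qquad U=\Phi-\Psi,
\]
and extend these functions by zero to $x<0$. By \eqref{eq:v}, $\Phi$ is caloric for $0<x<s(t)$ and $\Psi$ is caloric for $x>s(t)$. Each is zero elsewhere, and hence subcaloric. For $t<\tau$ their fluxes $\varphi(t)=-\Phi_{x}(t,s(t)-)$ and $\psi(t)=\Psi_{x}(t,s(t)+)$ are positive. The continuity of $v_{x}$ becomes
\begin{equation}
\varphi(t)=e^{-2\beta(1-s(t))}\,\psi(t).\label{eq:flux}
\end{equation}
The map $v\mapsto U$ is increasing at each point and sends $V$ to $h(t,1-x)$. So Lemma \ref{lem:V} gives, for $x\geq0$,
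\begin{equation}
U(t,x)\leq h(t,1-x),\qquad\int_{0}^{1}\big(h(t,1-x)-U(t,x)\big)dx\leq e^{|\beta|+\beta^{2}t/2}\,w(t,0).\label{eq:Uh}
\end{equation}
If $\beta\geq0$, the same bound holds for the integral over $(0,\infty)$. The first inequality implies
\begin{equation}
\Phi(t,1-z)\leq h(t,z)\leq\Psi(t,1+z)\quad\textrm{for }z\geq0.\label{eq:lobes}
\end{equation}
Let $M(t)=\int x\Phi\,dx$ and $m(t)=\int\Psi\,dx$. Integration by parts gives, for $t<\tau$,
\begin{equation}
M'=-\tfrac{1}{2}s\varphi,\qquad m'=-\tfrac{1}{2}\psi,\qquad\frac{d}{dt}\int\Phi\,dx\leq-\tfrac{1}{2}\varphi.\label{eq:mom}
\end{equation}
For a positive function $\rho$ write
\[
\Lambda_{\rho}(t)=\int_{1/2}^{t}\frac{\pi^{2}}{2\rho(r)^{2}}\,dr.
\]
By Poincar\'e's inequality, $\frac{d}{dt}\|\Phi\|_{2}^{2}=-\|\Phi_{x}\|_{2}^{2}\leq-\pi^{2}s^{-2}\|\Phi\|_{2}^{2}$. Together with \eqref{eq:lobes} at $t=1/2$, this gives
\begin{equation}
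\|\Phi(t)\|_{2}\leq Ce^{-\Lambda_{s}(t)}\quad\textrm{for }1/2\leq t<\tau.\label{eq:L2}
\end{equation}
Here and below, $c$ and $C$ denote positive constants independent of $\beta$.

\begin{lem}\label{lem:finite}
If $1\leq t<\tau-1$, then $\Lambda_{s}(t)\leq2\beta^{+}+\frac{3}{2}\log t+C$. Consequently $\tau\leq C(1+\beta^{+})$.
\end{lem}

\begin{proof}
After time $t$, $\Psi$ lies below the caloric function on $(0,\infty)$ with zero boundary value and initial value $\Psi(t,\cdot)$. In unit time the latter loses at least a fixed fraction of the mass which starts in $[2,3]$. By \eqref{eq:lobes}, therefore, $m(t)-m(t+1)\geq ct^{-3/2}$. Now \eqref{eq:flux}, \eqref{eq:mom} and \eqref{eq:L2} give
\[
Ce^{-\Lambda_{s}(t)}\geq\int\Phi(t,x)\,dx\geq\frac{1}{2}\int_{t}^{t+1}\varphi\geq e^{-2\beta^{+}}\big(m(t)-m(t+1)\big)\geq ce^{-2\beta^{+}}t^{-3/2}.
\]
The bound on $\tau$ follows because $\Lambda_{s}(t)\geq\frac{\pi^{2}}{2}(t-\frac{1}{2})$.
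\end{proof}

When $\beta=0$, the function $U$ equals $v^{0}(t,x)=h(t,1-x)-h(t,1+x)$. This has the sign of $\tanh(x/t)-x$, so it is positive at some $x>0$ exactly when $t<1$.

\begin{lem}\label{lem:heat}
On $(0,\tau]\times[0,\infty)$ we have $U\geq v^{0}$ if $\beta\geq0$, and $U\leq v^{0}$ if $\beta\leq0$. Hence $\tau\geq1$ in the first case and $\tau\leq1$ in the second.
\end{lem}

\begin{proof}
On $(0,\tau)\times(0,\infty)$ we have $U_{t}-\frac{1}{2}U_{xx}=\frac{1}{2}(\psi-\varphi)\delta_{s(t)}$, which has the sign of $\beta$ by \eqref{eq:flux}. Both $U$ and $v^{0}$ vanish at $x=0$. We check the initial values using \eqref{eq:Uh}. If $\beta\geq0$, then $U-v^{0}\to0$ in $L^{1}(0,\infty)$ as $t\downarrow0$. If $\beta\leq0$, then $(U-v^{0})^{+}\leq h(t,1+x)\to0$ in $L^{1}(0,\infty)$. The comparison principle for the heat equation finishes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:2}}

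By Lemmas \ref{lem:curve}--\ref{lem:heat}, only \eqref{eq:sqrt} remains. Let $v_{r}(t,x)=v(\tau+r^{2}t,rx)/N_{r}$, where $N_{r}$ is chosen so that $v_{r}$ has norm one in $L^{2}((-1,0]\times(-1,1))$. This function solves \eqref{eq:lin} with $|A|\leq|\beta|r$.

Since $v(\tau,\cdot)\not\equiv0$, the doubling inequality in (UC) holds at $(\tau,0)$, with $O=\mathbb{R}$. By the interior estimates, every sequence $r\downarrow0$ then has a subsequence along which $v_{r}$ and $\partial_{x}v_{r}$ converge locally uniformly on $(-\infty,0]\times\mathbb{R}$. The limit $H$ is nonzero, odd, caloric and of polynomial growth. So it is a polynomial.

Let $k$ be its degree in $x$. As $R\to\infty$, $R^{-k}H(-R^{2},Rx)$ tends to a nonzero multiple of the $k$-th Hermite polynomial, which changes sign $k$ times. For $t<\tau$, $v(t,\cdot)$ changes sign three times on $\mathbb{R}$. Hence $k\leq3$.

By \eqref{eq:sign}, $v_{x}(t,0)\geq0$ for $t<\tau$ and $v_{x}(\tau,0)\leq0$. So $v_{x}(\tau,0)=0$, and $H_{x}(0,0)=0$. It follows that $H$ is a nonzero multiple of $x^{3}+3tx$. Thus $H(-1,\cdot)$ changes sign at $\sqrt{3}$, while the only positive zero of $v_{r}(-1,\cdot)$ is $s(\tau-r^{2})/r$. Therefore $s(\tau-r^{2})/r\to\sqrt{3}$. \qed

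\section{The time of the phase transition}\label{sec:time}

We compare $s$ with explicit curves, and show that a first contact would violate \eqref{eq:flux}.

\subsection{A Cameron--Martin estimate at a moving boundary}

The next lemma is an analytic form of the change of measure used for moving boundaries in \cite{Novikov}.

\begin{lem}\label{lem:CM}
Let $\gamma\in C^{2}[t_{0},t_{1}]$ be concave with $|\gamma'|\leq N$. Put $\delta=t_{1}-t_{0}$ and $E=\frac{1}{2}\int_{t_{0}}^{t_{1}}\gamma'^{2}$. Let $f\geq0$ be bounded and continuous on $[t_{0},t_{1}]\times\mathbb{R}$, and caloric where it is positive. Suppose $f(t_{1},\cdot)$ vanishes at $\gamma(t_{1})$ and has right derivative $F$ there. Write $f_{0}(\eta)=f(t_{0},\gamma(t_{0})+\eta)$.

\emph{(a)} If $f=0$ for $x\leq\gamma(t)$, then
\[
F\leq2e^{-E}\int_{0}^{\infty}h(\delta,\eta)\,e^{\gamma'(t_{0})\eta}f_{0}(\eta)\,d\eta.
\]

\emph{(b)} If $f>0$ for $\gamma(t)<x<\gamma(t)+\sqrt{\delta}$, then, with an absolute constant $c$,
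\[
F\geq\frac{c}{\delta}\,e^{-E-3N\sqrt{\delta}}\int_{\sqrt{\delta}/3}^{2\sqrt{\delta}/3}f_{0}(\eta)\,d\eta.
\]
\end{lem}

\begin{proof}
The function
\[
\tilde{f}(t,\eta)=f(t,\gamma(t)+\eta)\exp\Big(\gamma'(t)\eta+\frac{1}{2}\int_{t_{0}}^{t}\gamma'^{2}\Big)
\]
solves $\tilde{f}_{t}=\frac{1}{2}\tilde{f}_{\eta\eta}+\gamma''\eta\tilde{f}$ where it is positive, and $\tilde{f}_{\eta}(t_{1},0+)=e^{E}F$.

In case (a), since $\gamma''\leq0$, $\tilde{f}$ lies below the caloric function on $\eta>0$ with the same initial value and zero boundary value. The Dirichlet kernel of the half-line has boundary derivative $2h(\delta,\eta)$.

In case (b), $\tilde{f}\exp(\sqrt{\delta}\int_{t_{0}}^{t}|\gamma''|)$ is supercaloric for $0<\eta<\sqrt{\delta}$, and $\int|\gamma''|\leq2N$. By scaling, the boundary derivative of the Dirichlet kernel of this interval at time $\delta$ is at least $c/\delta$ on the middle third.
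\end{proof}

We apply the lemma to $\Psi$ in the variable $x$, and to $\Phi$ in the variable $z=1-x$.

\subsection{The maximal probability}

Let $\beta=\kappa>0$. By Lemma \ref{lem:heat}, $\tau\geq1$ and
\begin{equation}
\Phi(\tfrac{1}{2},\cdot)\geq c\ \textrm{ on }[\tfrac{1}{4},\tfrac{1}{2}],\qquad\Psi(t,x)\leq|v^{0}(t,x)|\leq Cxt^{-3/2}\quad(t\leq\tau,\ x\geq0).\label{eq:unif}
\end{equation}

\begin{lem}\label{lem:M}
For $1/2\leq t<\tau$ we have $M(t)\leq Ct^{-3/2}e^{-2\kappa(1-s(t))}$. In particular $1-s(1/2)\leq C/\kappa$.
\end{lem}

\begin{proof}
The function $\Phi$ is subcaloric on $(0,1)$ with zero boundary values. At a time $\ell\geq1$, the Dirichlet kernel of $(0,1)$ at $(x,x')$ is at most $Ce^{-\pi^{2}\ell/2}x'$. Since also $M(\tau)=0$, there is an absolute $\ell$ such that $M(t')\leq M(t)/2$ for $t'=\min(t+\ell,\tau)$. As $s$ decreases, \eqref{eq:flux} and \eqref{eq:mom} give
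\[
\tfrac{1}{2}M(t)\leq M(t)-M(t')\leq e^{-2\kappa(1-s(t))}\big(m(t)-m(t')\big).
\]
Since $\Psi$ is nonnegative and caloric for $x>1$, \eqref{eq:unif} yields
\[
m(t)-m(t')\leq\int_{0}^{\infty}\Psi(t,x)\,\mathbb{P}\Big(x+\min_{r\leq\ell}B_{r}\leq1\Big)dx\leq Ct^{-3/2}.
\]
The last assertion follows from $M(1/2)\geq c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}(i)]
Let $K\geq100$ be a large absolute constant, to be fixed in Steps 2 and 3. By Lemma \ref{lem:finite} we may assume that $\kappa$ is large in terms of $K$, and in particular that $K/\kappa\leq1/10$.

\emph{Step 1: the barriers.} Define $\rho=\rho_{\pm}$ by
\begin{equation}
-(4\kappa\rho\pm3)\rho'=\frac{\pi^{2}}{\rho}-\frac{3\rho}{t},\qquad\rho(\tfrac{1}{2})=1\pm\frac{K}{\kappa},\label{eq:ode}
\end{equation}
up to the time $t_{\pm}$ at which $\rho=\kappa^{-1/3}$. The right side exceeds $2$, so $\rho$ decreases and $t_{\pm}\leq C\kappa$. The right side increases with $t$ and $4\kappa\rho\pm3$ decreases, so $\rho$ is concave. Also $|\rho'|\leq C\kappa^{-1/3}\leq1$.

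Dividing \eqref{eq:ode} by $2\rho$ and integrating gives
\begin{equation}
\Lambda_{\rho}(t)=2\kappa(1-\rho)+\tfrac{3}{2}\log t\pm\big(2K-\tfrac{3}{2}\log\rho\big)+O(1),\label{eq:Lam}
\end{equation}
where the error is bounded independently of $K$. Multiplying \eqref{eq:ode} by $\rho$ and integrating gives
\[
\frac{4\kappa}{3}(1-\rho^{3})=\pi^{2}t-3\int_{1/2}^{t}\frac{\rho(r)^{2}}{r}\,dr+O_{K}(1).
\]
Hence $|1-\rho^{2}|\leq|1-\rho^{3}|=O_{K}(t/\kappa)$. Since $t\leq C\kappa$, the integral is $\log t+O_{K}(1)$. Solving for $t$, we find that whenever $\rho=\rho_{\pm}(t)\leq1$,
\begin{equation}
t=\Theta(\rho)+O_{K}(1),\qquad\Theta(x):=\frac{4\kappa}{3\pi^{2}}(1-x^{3})+\frac{3}{\pi^{2}}\log\big(1+\kappa(1-x)\big).\label{eq:inv}
\end{equation}
In the next two steps $c$ and $C$ do not depend on $K$.

\emph{Step 2: $s>\rho_{-}$ on $[1/2,t_{-}]$.} For large $K$ this holds at $t=1/2$, by Lemma \ref{lem:M}. Suppose $t_{*}$ is a first time of equality, and write $\rho=\rho_{-}$. We use the standard approximate eigenfunction of a moving interval (compare \cite{Allwright}):
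\[
\zeta=\rho^{-1/2}\exp\Big(\Lambda_{\rho}+\frac{\rho'x^{2}}{2\rho}\Big)\sin\frac{\pi x}{\rho},\qquad\zeta_{t}+\frac{1}{2}\zeta_{xx}=\frac{\rho''x^{2}}{2\rho}\,\zeta.
\]
For $t<t_{*}$, the integral $I=\int_{0}^{\rho}\Phi\zeta\,dx$ satisfies
\[
I'=\int_{0}^{\rho}\frac{\rho''x^{2}}{2\rho}\,\Phi\zeta\,dx-\frac{1}{2}(\Phi\zeta_{x})(t,\rho)\geq\frac{1}{2}\rho''I.
\]
So $I(t_{*})\geq e^{-1/2}I(1/2)\geq c$, by \eqref{eq:unif}. As $\zeta\leq\pi x\rho^{-3/2}e^{\Lambda_{\rho}}$, we get $M\geq c\rho^{3/2}e^{-\Lambda_{\rho}}$ at $t_{*}$. With Lemma \ref{lem:M} this gives
\[
\Lambda_{\rho}\geq2\kappa(1-\rho)+\tfrac{3}{2}\log t_{*}+\tfrac{3}{2}\log\rho-C\quad\textrm{at }t_{*},
\]
which contradicts \eqref{eq:Lam} if $K$ is large.

\emph{Step 3: $s<\rho_{+}$ on $[1/2,t_{+}]$.} Suppose $t_{*}$ is a first time of equality. Write $\rho=\rho_{+}$ and $\rho_{*}=\rho(t_{*})<1$. While $\rho\geq1$ we have $|\rho'|\leq\pi^{2}/4\kappa$, so $t_{*}\geq4K/\pi^{2}>40$.

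Apply Lemma \ref{lem:CM}(b) to $\Psi$ with $\gamma=\rho$ on $[t_{*}-36,t_{*}]$. By \eqref{eq:lobes} we obtain $\psi(t_{*})\geq ct_{*}^{-3/2}$.

Since $\rho$ is concave, $\Phi$ vanishes to the right of the tangent to $\rho$ at $t_{*}$, for $1/2\leq t\leq t_{*}$. Apply Lemma \ref{lem:CM}(a) to $\Phi$ along this tangent, with $\delta=\rho_{*}^{2}$. The Cauchy--Schwarz inequality and \eqref{eq:L2} give
\[
\varphi(t_{*})\leq C\delta^{-3/4}\|\Phi(t_{*}-\delta)\|_{2}\leq C\rho_{*}^{-3/2}e^{-\Lambda_{\rho}(t_{*})},
\]
because $\Lambda_{s}\geq\Lambda_{\rho}$ up to $t_{*}$ and $\Lambda_{\rho}(t_{*})-\Lambda_{\rho}(t_{*}-\delta)\leq\pi^{2}/2$. Inserting both bounds in \eqref{eq:flux} gives
\[
\Lambda_{\rho}(t_{*})\leq2\kappa(1-\rho_{*})+\tfrac{3}{2}\log t_{*}-\tfrac{3}{2}\log\rho_{*}+C.
\]
This again contradicts \eqref{eq:Lam} if $K$ is large. We now fix $K$.

\emph{Step 4: $\tau\leq t_{+}+2$.} Suppose not. By Step 3, $s\leq\kappa^{-1/3}$ after $t_{+}$, so \eqref{eq:Lam} gives
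\[
\Lambda_{s}(t_{+}+1)\geq\Lambda_{\rho_{+}}(t_{+})+\frac{\pi^{2}}{2}\kappa^{2/3}\geq2\kappa+\Big(\frac{\pi^{2}}{2}-2\Big)\kappa^{2/3}-C.
\]
For large $\kappa$ this contradicts Lemma \ref{lem:finite}, as $t_{+}\leq C\kappa$.

\emph{Conclusion.} Steps 2 and 3 and \eqref{eq:inv} give $\theta(x)=\Theta(x)+O(1)$ for $\kappa^{-1/3}\leq x<1$. (For $x>1-K/\kappa$ the lower bound is trivial, since $\Theta(x)=O(1)$.) For $0\leq x<\kappa^{-1/3}$ we have $t_{-}\leq\theta(x)\leq t_{+}+2$ and $\Theta(x)=\Theta(\kappa^{-1/3})+O(1)$, which gives the same estimate.
\end{proof}

\subsection{The minimal probability}

Let $\beta=-\kappa$ with $\kappa\to\infty$. We use the time $\sigma=\kappa t$ and put $z_{\kappa}(\sigma)=1-s(\sigma/\kappa)$. The first lemma shows that on this scale the switching point starts to move at $\sigma=4$.

\begin{lem}\label{lem:four}
We have $m(t)\leq C\kappa$ for $\kappa^{-2}\leq t<\tau$. For fixed $\sigma\in(0,4)$, $z_{\kappa}(\sigma)<1/\kappa$ when $\kappa$ is large. For fixed $\sigma>4$, $z_{\kappa}(\sigma)\geq\sigma/2-2-o(1)$ whenever $\sigma<\kappa\tau$.
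\end{lem}

\begin{proof}
By scaling, \eqref{eq:gauss} holds with absolute constants for $t\leq\kappa^{-2}$. Hence $m(\kappa^{-2})\leq C\kappa$, and $m$ decreases by \eqref{eq:mom}.

Reflecting Brownian motion with constant drift $-\kappa$, started at $0$, has at time $t$ the law of $\max_{r\leq t}(B_{r}-\kappa r)$. Its density at $1$ bounds $w(t,0)$, by Theorem \ref{thm:1}. Since $(1+\kappa t)^{2}\geq4\kappa t$, we get
\begin{equation}
w(t,0)\leq2g_{t}(1+\kappa t)+2\kappa e^{-2\kappa}\int_{1-\kappa t}^{\infty}g_{t}(z)\,dz\leq(t^{-1/2}+2\kappa)\,e^{-2\kappa}.\label{eq:w0}
\end{equation}
Let $t=\sigma/\kappa$. If $z_{\kappa}(\sigma)\geq1/\kappa$, then $v(t,\cdot)\leq0$ on $(1-1/\kappa,1)$, and Lemma \ref{lem:V} gives
\[
w(t,0)\geq\int_{1-1/\kappa}^{1}V(t,x)\,dx=e^{-\kappa\sigma/2+o(\kappa)}.
\]
For $\sigma<4$ and large $\kappa$ this contradicts \eqref{eq:w0}.

On $(0,\tau)$ we have $w_{t}(t,0)=\frac{1}{2}v_{x}(t,0)\geq0$. So for $4<\sigma<\kappa\tau$,
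\[
e^{-2\kappa+o(\kappa)}=W(1/\kappa,0)\leq w(t,0)\leq\int_{0}^{\infty}v^{-}(t,x)\,dx\leq e^{\kappa z_{\kappa}(\sigma)-\kappa\sigma/2}\,m(t).
\]
This proves the last assertion.
\end{proof}

Define the limit curve $Z$ by $Z=0$ on $[0,4]$ and
\[
Z(\sigma)=8re^{r}\quad\textrm{when}\quad\sigma=\frac{8e^{r}}{2+r},\quad r\geq0.
\]
Then $d\sigma/dr=8e^{r}(1+r)/(2+r)^{2}$ and $Z'=(2+r)^{2}$, so $Z$ is convex on $[0,\infty)$. For $\sigma\geq4$,
\[
\frac{1}{2}\int_{0}^{\sigma}Z'^{2}=\int_{0}^{r}4e^{u}(1+u)(2+u)^{2}\,du=4e^{r}(r^{3}+2r^{2}+4r)=2Z+\frac{Z^{2}}{2\sigma}.
\]
Our barriers are $Z_{\lambda}(\sigma)=Z(\lambda\sigma)$. They satisfy
\begin{equation}
J_{\lambda}(\sigma):=\frac{1}{2}\int_{0}^{\sigma}Z_{\lambda}'^{2}=2\lambda Z_{\lambda}(\sigma)+\frac{Z_{\lambda}(\sigma)^{2}}{2\sigma}.\label{eq:J}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:3}(ii)]
In both steps below, $\sigma_{*}=\kappa t_{*}$ is a supposed first contact time of $z_{\kappa}$ and $Z_{\lambda}$, and $z_{*}<1$ is their common value. Thus $t_{*}<\tau$, and $\sigma_{*}$ is bounded. By \eqref{eq:flux},
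\begin{equation}
\varphi(t_{*})=e^{2\kappa z_{*}}\psi(t_{*}).\label{eq:touch}
\end{equation}
All curves used in Lemma \ref{lem:CM} will have $N=O(\kappa)$ and $\kappa^{-2}\leq\delta=O(1/\kappa)$. The factors $\delta^{-1}$ and $e^{3N\sqrt{\delta}}$ are then $e^{o(\kappa)}$.

\emph{Step 1: the upper barrier.} Fix $\lambda\in(1,2)$ and $\epsilon>0$. Choose $\sigma_{1}\in(4/\lambda,4)$ so close to $4/\lambda$ that $J_{\lambda}(\sigma_{1})<(\lambda-1)Z_{\lambda}(4)$. We claim that, for large $\kappa$,
\begin{equation}
z_{\kappa}(\sigma)<Z_{\lambda}(\sigma)\quad\textrm{whenever }\sigma\geq\sigma_{1}\textrm{ and }Z_{\lambda}(\sigma)\leq1-\epsilon.\label{eq:up}
\end{equation}
If not, Lemma \ref{lem:four} shows that there is a first contact after $\sigma_{1}$, and that $\sigma_{*}\geq4-o(1)$. Hence $z_{*}\geq Z_{\lambda}(4)-o(1)$.

Apply Lemma \ref{lem:CM}(a) to $\Psi$ with $\gamma(t)=1-Z_{\lambda}(\kappa t)$ on $[\sigma_{1}/\kappa,t_{*}]$. Since $\gamma'\leq0$, $h(\delta,\cdot)\leq C/\delta$ and $m\leq C\kappa$, we get
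\[
\kappa^{-1}\log\psi(t_{*})\leq-J_{\lambda}(\sigma_{*})+J_{\lambda}(\sigma_{1})+o(1).
\]

Next apply Lemma \ref{lem:CM}(b) to $\Phi(t,1-z)$ with the chord $\gamma(t)=z_{*}t/t_{*}$ on $[1/\kappa,t_{*}]$. Its hypothesis holds for large $\kappa$. Indeed $\gamma(t)\geq z_{\kappa}(\kappa t)$, by Lemma \ref{lem:four} for $\kappa t\leq\sigma_{1}$ and by the convexity of $Z_{\lambda}$ afterwards, and $\gamma+\sqrt{\delta}<1$ because $z_{*}\leq1-\epsilon$.

Put $a=z_{*}/\sigma_{*}\leq1/2$. Then $\gamma(1/\kappa)=a$ and $E=\kappa a^{2}(\sigma_{*}-1)/2$. By \eqref{eq:Uh} and \eqref{eq:w0}, the integral in (b) is at least
\[
\int_{\sqrt{\delta}/3}^{2\sqrt{\delta}/3}h(1/\kappa,a+\eta)\,d\eta-e^{-\kappa/2+o(\kappa)}=e^{-\kappa a^{2}/2+o(\kappa)}.
\]
Hence
\[
\kappa^{-1}\log\varphi(t_{*})\geq-\frac{z_{*}^{2}}{2\sigma_{*}}-o(1).
\]
With \eqref{eq:J} and \eqref{eq:touch}, the two flux bounds give $2(\lambda-1)z_{*}\leq J_{\lambda}(\sigma_{1})+o(1)$. This contradicts the choice of $\sigma_{1}$, and proves \eqref{eq:up}.

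\emph{Step 2: the lower barrier.} Fix $\lambda\in(0,1)$ and let $\sigma_{1}=4/\lambda$. We claim that, for large $\kappa$,
\begin{equation}
z_{\kappa}>Z_{\lambda}\quad\textrm{on }(0,\kappa\tau).\label{eq:low}
\end{equation}
Since $z_{\kappa}>0=Z_{\lambda}$ up to $\sigma_{1}$, a first contact has $\sigma_{1}<\sigma_{*}<\kappa\tau$. By Lemma \ref{lem:four}, $z_{*}\geq z_{\kappa}(\sigma_{1})\geq\sigma_{1}/2-2-o(1)$. So $z_{*}$ and $\sigma_{*}-\sigma_{1}$ are bounded away from zero.

Apply Lemma \ref{lem:CM}(b) to $\Psi$ with $\gamma(t)=1-Z_{\lambda}(\kappa t)$ on $[\sigma_{1}/\kappa,t_{*}]$. This curve starts at $1$, so by \eqref{eq:lobes} the integral in (b) is at least $e^{-o(\kappa)}$. Thus
\[
\kappa^{-1}\log\psi(t_{*})\geq-J_{\lambda}(\sigma_{*})-o(1).
\]

Now let $\gamma$ be the tangent to $t\mapsto Z_{\lambda}(\kappa t)$ at $t_{*}$. By convexity, $\Phi(t,1-z)=0$ for $z\leq\gamma(t)$ and $t\leq t_{*}$. Apply Lemma \ref{lem:CM}(a) with $t_{0}=t_{*}-\kappa^{-2}$. Here $\gamma(t_{0})=z_{*}-O(1/\kappa)$ and $\int_{0}^{\infty}h(\delta,\eta)e^{N\eta}d\eta=O(\kappa)$. By \eqref{eq:lobes},
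\[
\varphi(t_{*})\leq O(\kappa)\sup_{z\geq\gamma(t_{0})}h(t_{0},z)=\exp\Big(-\frac{\kappa z_{*}^{2}}{2\sigma_{*}}+o(\kappa)\Big).
\]
With \eqref{eq:J} and \eqref{eq:touch} we obtain $2(1-\lambda)z_{*}\leq o(1)$. This contradiction proves \eqref{eq:low}.

\emph{Conclusion.} For $\xi\in[0,1)$ let $\sigma_{\xi}>4$ solve $Z(\sigma_{\xi})=1-\xi$. This is the limit stated in the theorem. If $\xi>0$, then \eqref{eq:up} with $\epsilon=\xi$ gives $\kappa\theta(\xi)>\sigma_{\xi}/\lambda$, for each $\lambda>1$ close to $1$ and all large $\kappa$. For every $\xi\in[0,1)$, \eqref{eq:low} gives $\kappa\theta(\xi)\leq\sigma_{\xi}/\lambda$, for each $\lambda<1$ and all large $\kappa$. Letting $\lambda\to1$ proves the assertion for $\xi>0$, and the upper bound for $\xi=0$. The lower bound for $\xi=0$ follows from $\tau\geq\theta(\xi)$ on letting $\xi\downarrow0$.
\end{proof}

\end{document}
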